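# Passive Coupling under Communication Delays Can Remove the Slowdown of Emergent Behavior or Square Its Error, but Not Both

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeong, Lee, and Shim showed that heterogeneous agents evolving at a small speed $\varepsilon$ follow a contractive blended dynamics with error $O(\varepsilon)$ under delayed diffusive coupling, and that the delays slow this dynamics by a further factor $1+A$. We determine how far another incrementally passive coupling can improve on this, for constant delays on a strongly connected graph. Unless all agents can communicate without delay, every such coupling, even a nonlinear or time-varying one, has worst-case error at least of order $\varepsilon^2/(A+\varepsilon)$ on scalar agents. For known delays and $0\le A\le1$, a linear wave coupling with relayed messages attains this order under the original regularity and contraction assumptions. With unknown bounded delays, it still tracks the unslowed blended dynamics with error $O(\varepsilon)$. For fixed $A>0$, and allowing each agent a constant time offset, we also find the exact constant for linear test agents whose heterogeneity concentrates along a given direction. It is determined by an optimal transport cost in the delay metric.

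## I. Introduction

A network of different agents can behave like a single system whose vector field is the average of theirs. This *blended dynamics* underlies a design method for distributed algorithms [1]–[3]. Two quantities measure the quality of such a design: how closely the agents follow the blended dynamics, and how fast that dynamics runs.

Both are affected by communication delays. Consider $N\ge2$ agents

$$\dot x_i=\varepsilon f_i(\varepsilon t,x_i)+u_i,\qquad x_i\in\mathbb R^n,\quad 0<\varepsilon\le1. \tag{1}$$

Jeong, Lee, and Shim [4] studied the diffusive coupling

$$u_i(t)=\sum_j a_{ij}\big(x_j(t-d_{ij})-x_i(t)\big) \tag{2}$$

on a strongly connected balanced graph. For a contractive average $\bar f=\frac1N\sum_if_i$, they proved that $x_i(t)$ ultimately stays within $O(\varepsilon)$ of $s(\varepsilon t)$, where

$$(1+A)\,s'=\bar f(\tau,s),\qquad \tau=\varepsilon t, \tag{3}$$

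and $A=\frac1N\sum_{i,j}a_{ij}d_{ij}$. We call $A$ the *slowdown*. They suggested that it may be typical of diffusive coupling. This leaves open whether the slowdown and the error are imposed by the delays or merely by the choice (2).

We answer this question among incrementally passive couplings, a class that contains (2). For known nonzero delays and $0\le A\le 1$, the optimal worst-case error relative to (3) has order

$$\frac{\varepsilon^2}{A+\varepsilon}.$$

Thus one can keep the error $O(\varepsilon)$ and have $A=0$, or keep the slowdown and have error $O(\varepsilon^2)$, but no passive coupling does both. The agent speed $\varepsilon$ in (1) is retained throughout. For fixed $A>0$, and with time offsets allowed, we also identify the best constant for test agents in each direction of heterogeneity.

Our construction builds on the wave variables and wave filters of teleoperation [5], [6]. It is known that this particular two-port architecture adds apparent mass and reduces stiffness [6], [7]. Hatanaka et al. [8] used wave variables to obtain exact convergence in delayed distributed convex optimization. Barkai and Morărescu [9] showed that transmission delays destroy periodic agreement trajectories of linear diffusive networks. Predictors can compensate known delays on acyclic discrete-time networks with a known reference model [10]. To our knowledge, earlier work gives neither a lower bound over all passive couplings on a delayed network nor a matching result for nonlinear, time-varying, possibly unstable agents.

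*Notation:* $\mathbf 1$ is the all-ones vector, $\|\cdot\|$ is the Euclidean norm, and $\|x\|_H=(x^THx)^{1/2}$. A prime on a signal denotes $d/d\tau$, $D^+$ is the upper Dini derivative, and $\lambda$ is the Laplace variable. Matrices that mix agents act on each state component separately, and we omit $\otimes I_n$.

## II. Intuition on the Trade-off

### A. Problem Setup

The following are the hypotheses of [4], without balancedness.

**Assumption 1.** Each $f_i$ is $C^1$ in $x$ and Lipschitz in $(\tau,x)$ on $[0,\infty)\times\mathcal K$ for every compact $\mathcal K$. Each $f_i(\cdot,0)$ is bounded.

**Assumption 2.** The communication graph is strongly connected, and the link from $j$ to $i$ has a constant delay $d_{ij}\ge0$.

**Assumption 3.** For some $\gamma>0$ and $H\succ0$, the inequality $H\frac{\partial\bar f}{\partial s}+\frac{\partial\bar f}{\partial s}^TH\preceq-\gamma H$ holds everywhere.

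Let $D_{ij}$ be the least total delay of a path from $j$ to $i$, with $D_{ii}=0$. A *coupling* is a map $u=\Phi[x]$ from piecewise continuous signals to locally integrable signals on $[0,\infty)$. Its initial memory is part of $\Phi$. We call it *passive* if, for all $x,\tilde x$ and $T\ge0$:

- **(P1)** If $x_j=\tilde x_j$ on $[0,T-D_{ij}]$ for every $j$, then $\Phi_i[x]=\Phi_i[\tilde x]$ almost everywhere on $[0,T]$.
- **(P2)** $\int_0^T(x-\tilde x)^T(\Phi[x]-\Phi[\tilde x])\,dt\le0$.

Property (P1) limits the speed of information, and (P2) is incremental passivity. The coupling may be nonlinear and time-varying, may use unlimited memory and bandwidth, and may depend on $\varepsilon$ and the delays. For balanced weights, (2) is passive by the inequality $2a^Tb\le\|a\|^2+\|b\|^2$.

Asymmetric delays can make one agent lag behind another. We therefore allow *offsets* $\theta\in\mathbb R^N$ and define the error by

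$$e_i(t)=x_i(t+\theta_i)-s(\varepsilon t),\qquad (1+A)s'=\frac1N\sum_if_i(\tau+\varepsilon\theta_i,s). \tag{4}$$

The criterion of [4] is the case $\theta=0$.

### B. Wave Coupling

As a heuristic, join two agents by a lossless transmission line with admittance $b$ and delay $d$. On slow signals it acts as

$$-u_1\approx\frac{bd}2\,\dot x_1+\frac bd\int(x_1-x_2)\,dt.$$

The first term gives $A=bd/2$. The second allows a disagreement of order $\varepsilon^2d/b$. Their product is independent of $b$. To obtain a theorem, we must damp the resonances of the line without losing second-order accuracy, and we must handle directed graphs.

A *loop* $r$ is a cyclic sequence of an even number of distinct agents $i_1,\dots,i_{2m}$, called its stops, with a directed route from each stop to the next. Other agents on a route only relay messages. Let $\delta_p$ be the delay of the route from $i_{p-1}$ to $i_p$, and let $\bar\delta_r=\sum_p\delta_p$. The *sign vector* $c_r\in\mathbb R^N$ has entry $(-1)^p$ at $i_p$ and zero elsewhere.

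Choose $N-1$ loops whose sign vectors form a basis of $\mathbf 1^\perp$. Two-agent loops along the edges of any tree on the agents will do. Choose gains $b_r>0$ and parameters $h,\nu\in(0,1]$, and put

$$B(\lambda)=1+\lambda+\tfrac12\lambda^2,\qquad F(\lambda)=\frac{B(\lambda/\nu)}{B(\lambda/\nu+h\lambda)}.$$

Each stop of each loop holds a signal $y_p$. The *wave coupling* is

$$y_p=F\big[(2x_{i_{p-1}}-y_{p-1})(\cdot-\delta_p)\big]+\iota_p,\qquad u_i=\nu^2\!\!\sum_{(r,p):\,i_p=i}\!\!b_r(y_p-x_i). \tag{5}$$

Signals inside the filter are zero at negative times. The term $\iota_p$ represents the initial filter state and the messages initially in transit. The poles of $F$ have real part at most $-\nu/2$, so $\iota_p=O(e^{-\nu t/2})$.

With $\ell_r=\bar\delta_r+2mh$, define the slowdown and offsets of (5) by

$$A=\frac{\nu^2}{2N}\sum_rb_r\ell_r,\qquad 2c_r^T\theta=\sum_p(-1)^p\delta_p\ \text{ for all }r,\qquad \mathbf 1^T\theta=0. \tag{6}$$

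Running (5) requires no knowledge of the delays. For two-agent loops with equal delays in both directions, $\theta=0$.

## III. Main Result

For $q\in\mathbf 1^\perp$, let

$$\mathcal P=\{\varphi\in\mathbb R^N:\varphi_i-\varphi_j\le D_{ij}\ \forall i,j\},\qquad W(q)=\frac12\Big(\max_{\mathcal P}q^T\varphi-\min_{\mathcal P}q^T\varphi\Big).$$

By linear programming duality, $2W(q)$ is the least cost of transporting the positive part of $q$ to the negative part and back, when cost is measured by delay. If $q$ has just two nonzero entries, $1$ at $i$ and $-1$ at $j$, then $W(q)=(D_{ij}+D_{ji})/2$.

Fix $q\in\mathbf 1^\perp$ with $\|q\|_\infty\le1$, and $\kappa\in(0,\frac12]$. The *test agents* are the scalar systems

$$f_i(\tau,x)=-x+q_i\rho(\tau)+g_i(\tau),\qquad |\rho|,|\rho'|\le1,\quad|\rho''|\le\kappa^{-1},\quad|g_i|,|g_i'|\le\kappa, \tag{7}$$

with smooth $\rho,g_i$ and $x(0)=0$. They satisfy Assumptions 1 and 3 with uniform constants. Given $\Phi$, $A$, and $\theta$, define

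$$\eta=\sup\limsup_{t\to\infty}\|e(t)\|_\infty,\qquad \Delta=\sup\limsup_{t\to\infty}|q^Te(t)|,$$

where the suprema are over (7). Both are infinite if some test network has no global solution. Since $q\perp\mathbf 1$, the quantity $\Delta$ measures disagreement among the agents.

**Theorem 1 (lower bound).** Suppose Assumption 2 holds and $W=W(q)>0$. Let $\Theta\ge0$ and $\Psi=\Theta+\max D_{ij}$. If $\varepsilon\Psi\le\kappa^2/2$, $A\ge0$, and $\|\theta\|_\infty\le\Theta$, then every passive coupling satisfies

$$\eta\ge\frac{W}{8N}\min\Big\{\frac{\kappa^2}6,\frac WN\Big\}\,\frac{\varepsilon^2}{A+\varepsilon}. \tag{8}$$

Moreover, fix $A>0$. Every $\varepsilon$-dependent family of passive couplings and bounded offsets with $\eta=o(\varepsilon)$ satisfies

$$\liminf_{\varepsilon\to0}\frac{\Delta}{\varepsilon^2}\ge\frac{W^2}{(1+4\kappa)NA}. \tag{9}$$

The forcing terms used in the proof have all derivatives bounded uniformly in $\varepsilon$. Further smoothness therefore does not improve the order.

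**Theorem 2 (upper bound).** Suppose Assumptions 1–3 hold. Fix the loops, the gains, $h$, and constants $d,M>0$. The coupling (5) is passive, and there are $\beta_0,\varepsilon^*>0$ with the following property. Let all $\delta_p\in[0,d]$, $\nu\in(0,1]$, $\varepsilon\le\varepsilon^*\nu$, $\|x_i(0)\|\le M$, and $\|\iota_p(t)\|\le Me^{-\nu t/2}$. Then the solution of (1), (5) is global. With $A,\theta$ from (6), every solution $s$ of (3) satisfies

$$\limsup_{t\to\infty}\|x_i(t)-s(\varepsilon t)\|\le\beta_0\big(\varepsilon^2/\nu^2+\varepsilon\|\theta\|_\infty\big). \tag{10}$$

If the shifted average in (4) also satisfies Assumption 3 with the same $H,\gamma$, as it does when the Jacobians $\partial f_i/\partial x$ are independent of $\tau$, then

$$\limsup_{t\to\infty}\|e_i(t)\|\le\beta_0\,\varepsilon^2/\nu^2. \tag{11}$$

The constants depend on the agents only through the bounds in Assumptions 1 and 3.

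**Corollary 1 (optimal order).** Suppose Assumptions 1–3 hold, the initial data are bounded as above, and $\varepsilon$ is sufficiently small.

1. For unknown bounded delays, (5) with $\nu=\sqrt\varepsilon$ tracks the unslowed dynamics $s'=\bar f(\tau,s)$ with ultimate error $O(\varepsilon)$.
2. For known delays and every $A\in[0,1]$, some wave coupling tracks (3) with ultimate error $O(\varepsilon^2/(A+\varepsilon))$, uniformly in $A$.

Neither statement uses offsets. If some $D_{ij}>0$, Theorem 1 shows that both orders are optimal among passive couplings.

**Theorem 3 (sharp constant).** Suppose Assumption 2 holds, $W(q)>0$, and $A>0$. Let $C_\kappa$ be the infimum of $\limsup_{\varepsilon\to0}\Delta/\varepsilon^2$ over all families of passive couplings and bounded offsets with $\eta=o(\varepsilon)$. Then

$$\lim_{\kappa\to0}C_\kappa=\frac{W(q)^2}{NA}.$$

This value is approached by wave couplings with $\eta=O(\varepsilon^2)$ that depend on $q$, $A$, and the delays, but not on $\varepsilon$.

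We claim no lower bound for nonpassive couplings. For linear time-invariant couplings, however, giving up (P2) has a definite price. The next statement is a network version of converse passivity results [11], [12], proved by the separation argument familiar from the S-procedure.

**Proposition 1.** Let $-u$ be the componentwise convolution of $x$ with a real $N\times N$ matrix measure on $[0,\infty)$ whose Laplace transform $Y$ converges absolutely for $\operatorname{Re}\lambda>0$. Suppose the coupling blends the agents equally, meaning that $\lambda(\lambda I+Y(\lambda))^{-1}$ tends to a positive multiple of $\mathbf 1\mathbf 1^T$ as $\lambda\downarrow0$. If (P2) fails, then in some dimension there are smooth bounded matrices $M_i(t)$, with $M_i+M_i^T$ uniformly negative definite, such that $\dot x_i=M_i(t)x_i+u_i$ has an exponentially growing solution on $\mathbb R$.

The destabilized agents are individually contractive, although they need not be slow.

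## IV. Example

Take the directed six-cycle used in [4], where agent $i$ listens to agent $i+1$, and let $\ell>0$ be its total delay. On $\mathcal P$, the slacks $d_{i,i+1}-(\varphi_i-\varphi_{i+1})$ are arbitrary nonnegative numbers with sum $\ell$. With $Q_i=q_1+\dots+q_i$, summation by parts gives

$$W(q)=\tfrac\ell2\big(\max_iQ_i-\min_iQ_i\big).$$

The constant in Theorem 3 is therefore $3\ell^2/(8A)$ for $q=(1,1,1,-1,-1,-1)$. It is nine times smaller for the alternating pattern. The latter value requires longer loops. With two-agent loops alone, formula (19) below gives at least $3\ell^2/(8A)$, because $\sum_r|\omega_r|\ge3$ and $\ell_r\ge\ell$.

Retuning (2) cannot reach these orders on any balanced graph whose link delays are at least $d_{\min}>0$. For $\rho\equiv1$ and $g_i\equiv0$, the blended solution is $s=0$. The network equilibrium is $x=\varepsilon(\varepsilon I+\mathcal L)^{-1}q$, where $\mathcal L$ is the Laplacian. In terms of the slowdown $A$ of (2),

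$$\|x\|\ge\frac{\varepsilon\|q\|}{\varepsilon+2NA/d_{\min}},$$

which exceeds the optimal order by a factor $1/\varepsilon$.

## V. Proof of Theorem 1

The idea is that, because of the delays, the energy balance can be closed at a different time at each agent. This resembles an energy estimate on a spacelike surface for the wave equation.

### A. Useful Lemmas

**Lemma 1.** If $\Phi$ is passive, $\varphi\in\mathcal P$, and all $T+\varphi_i\ge0$, then

$$\sum_i\int_0^{T+\varphi_i}(x_i-\tilde x_i)^T(\Phi_i[x]-\Phi_i[\tilde x])\,dt\le0.$$

*Proof.* Let $\hat x_i$ equal $x_i$ up to time $T+\varphi_i$ and $\tilde x_i$ afterwards. Since $T+\varphi_i-D_{ij}\le T+\varphi_j$, property (P1) gives $\Phi_i[\hat x]=\Phi_i[x]$ on $[0,T+\varphi_i]$. Apply (P2) to $\hat x$ and $\tilde x$ on a long interval. ∎

We may assume $\eta<\infty$, and then $\Delta\le N\eta$. By (P2) and an energy estimate, two test networks whose forcing terms agree up to some time have the same solution up to that time.

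We next define a pulse $\rho_0$. Convolve the ramp $\min\{\max\{\tau,0\},1\}$ with a smooth probability density that is supported in $[0,2\kappa]$, symmetric about $\kappa$, and bounded by $1/\kappa$. Use this function up to $T=1+3\kappa$ and continue it by reflection about $T$. The pulse satisfies the bounds on $\rho$ in (7), is supported in $[0,5]$, and obeys

$$\rho_0=1\ \text{ on }[T-\kappa,T+\kappa],\qquad \int_0^T\rho_0=\tfrac12+2\kappa. \tag{12}$$

A *train* is a finite or infinite sum $\rho=\sum_k\pm\rho_0(\cdot-\tau_k)$ with $\tau_1\ge2$ and $\tau_{k+1}\ge\tau_k+10$. Fix $\alpha$ with $(2+A)|\alpha|\le\kappa^2/2$. To each train associate the agents

$$f_i(\tau+\varepsilon\theta_i,x)=-x+q_i\rho(\tau)+\alpha\big((1+A)\rho'(\tau)+\rho(\tau)\big). \tag{13}$$

These have the form (7), because both $|g_i|$ and $\kappa|g_i'|$ are at most $\varepsilon\Theta+(2+A)|\alpha|\le\kappa^2$. The function $s=\alpha\rho$ solves (4).

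For the rest of this section, the signals of agent $i$ are written in its local time $\tau=\varepsilon(t-\theta_i)$, so that $e_i=x_i-\alpha\rho$. Since $2\varepsilon\Theta<1$, a pulse starting at $\tau_k$ has no effect at local times $\tau\le\tau_k-1$.

**Lemma 2.** For every $\delta>0$, there are a finite train $\rho$ and a time $\tau^*$ such that $\rho^\pm=\rho\pm\rho_0(\cdot-\tau^*)$ are trains with last pulse at $\tau^*$, and both satisfy

$$\|e(\tau)\|_\infty\le\eta+\delta,\qquad|q^Te(\tau)|\le\Delta+\delta\qquad\text{for all }\tau\ge\tau^*-1.$$

*Proof.* Suppose not. Starting from the empty train, we can repeatedly append a pulse at $\tau_k$ so that one of the bounds fails at some time $\hat\tau_k\ge\tau_k-1$. Choose $\tau_{k+1}\ge\max\{\tau_k+10,\hat\tau_k+2\}$, so that later pulses preserve this failure. The infinite train violates one of the bounds at arbitrarily late times, contrary to the definition of $\eta$ or $\Delta$. ∎

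### B. Key Steps and Estimates

**Step 1: the final times.** The values of $q^T\varphi$ on $\mathcal P$ fill an interval of length $2W$. Hence we can choose $\varphi\in\mathcal P$ with $\varphi_1=0$ such that $\psi=\varphi-\theta$ satisfies $|q^T\psi|\ge W$. Note that $\|\psi\|_\infty\le\Psi$. Give $\alpha$ the sign opposite to that of $q^T\psi$.

Take the trains of Lemma 2 and move $\tau^*$ to zero. Let $\xi_i$, $e_i$, and $v_i$ be half the differences of the states, the errors, and the inputs $u_i/\varepsilon$ in the two experiments. They vanish for $\tau\le-1$. By (13),

$$\xi_i=\alpha\rho_0+e_i,\qquad -v_i=A\alpha\rho_0'+q_i\rho_0-e_i'-e_i.$$

With $T_i=T+\varepsilon\psi_i\in[T-\kappa,T+\kappa]$, Lemma 1 gives

$$0\le-\sum_i\int_{-1}^{T_i}\xi_iv_i\,d\tau. \tag{14}$$

**Step 2: the energy balance.** Integration by parts, with all integrals over $[-1,T_i]$, yields

$$\begin{aligned}-\int\xi_iv_i={}&\frac{A\alpha^2}2+\alpha q_i\int\rho_0^2+q_i\int e_i\rho_0\\&+\alpha\Big[(1+A)\int e_i\rho_0'-e_i(T_i)-\int e_i\rho_0\Big]-\frac{e_i(T_i)^2}2-\int e_i^2.\end{aligned}$$

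We sum over $i$ and estimate the terms.

- By (12) and $\sum_iq_i=0$, the second terms add up to $\alpha\varepsilon q^T\psi\le-|\alpha|\varepsilon W$.
- Splitting the integrals at $T$ bounds the sum of the third terms by $(\frac12+2\kappa)(\Delta+\delta)+N\varepsilon\Psi(\eta+\delta)$.
- Since $\int|\rho_0'|=1$ and $\int\rho_0\le2$, each bracket has modulus at most $(4+A)(\eta+\delta)$.

Drop the last two terms, use (14), and let $\delta\to0$. We obtain

$$|\alpha|\varepsilon W\le\frac{NA\alpha^2}2+\Big(\frac12+2\kappa\Big)\Delta+N\eta\big((4+A)|\alpha|+\varepsilon\Psi\big). \tag{15}$$

**Step 3: the amplitude.** Put $c_1=\min\{\kappa^2/6,W/N\}$ and $|\alpha|=c_1\varepsilon/(A+\varepsilon)$. This is allowed because $(2+A)|\alpha|\le3c_1$. The first term on the right of (15) is at most half the left side. The remaining terms add up to at most $4N\eta$. This proves (8).

For fixed $A>0$, take instead $|\alpha|=\varepsilon W/(NA)$, which is allowed for small $\varepsilon$. If $\eta=o(\varepsilon)$, then (15) becomes

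$$\frac{\varepsilon^2W^2}{2NA}\le\frac{1+4\kappa}2\,\Delta+o(\varepsilon^2).$$

This proves (9). ∎

## VI. Proofs of the Upper Bounds

### A. Useful Lemmas

Take $\nu t$ as the new time variable, again called $t$, and set $\hat\varepsilon=\varepsilon/\nu$. For a loop $r$, let $S_r$ select the states at its stops. Let $K_r$ be the cyclic matrix

$$(K_ry)_p=k_py_{p-1},\qquad k_p=e^{-\nu\delta_p\lambda}\frac{B(\lambda)}{B((1+\nu h)\lambda)}.$$

Then (5) reads $y=K_r(2S_rx-y)+\iota$ on each loop. Define

$$U_r=\nu(I+K_r)^{-1},\qquad Y=\sum_rb_rS_r^T(2U_r-\nu I)S_r,\qquad G=(\lambda I+Y)^{-1}.$$

With $w_i(t)=f_i(\hat\varepsilon t,x_i(t))$, the network is described in the Laplace domain by

$$x=G\Big(x(0)+\sum_rb_rS_r^TU_r\,\iota+\hat\varepsilon w\Big). \tag{16}$$

Finally, put

$$\Pi=\frac{\mathbf 1\mathbf 1^T}{N(1+A)},\qquad L=\sum_r\frac{2b_r}{\ell_r}c_rc_r^T,\qquad E=\operatorname{diag}(e^{\nu\theta_i\lambda}).$$

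The next two lemmas are proved in the Appendix.

**Lemma 3.** The coupling (5) is well posed and passive. For some $\mu>0$, the following hold uniformly in $\nu\in(0,1]$, $\delta_p\in[0,d]$, and the initial data of Theorem 2.

(a) The impulse response of $G$ is $\Pi+R(t)$, with $R(t)=O(e^{-\mu t})$.

(b) Near zero, $EGE^{-1}=\Pi/\lambda+\lambda G_1+O(\lambda^2)$. For $q\perp\mathbf 1$, we have $q^TG_1q=q^TL^+q$, where $L^+$ is the pseudoinverse.

(c) When $w=0$, we have $\|x_i(t)-z_0\|\le C_0e^{-\mu t}$ for all $i$, with a common bounded $z_0$.

**Lemma 4.** For every $q\in\mathbf 1^\perp$, there are $N-1$ loops whose sign vectors form a basis of $\mathbf 1^\perp$, and numbers $\omega_r\ge0$, such that $q=\sum_r\omega_rc_r$ and $\sum_r\omega_r\bar\delta_r\le2W(q)$.

We also use a standard consequence of Assumption 3. If $(1+A)z'=\bar f(\tau,z)+p(\tau)$ and $s$ solves (3), then $(1+A)D^+\|z-s\|_H\le-\frac\gamma2\|z-s\|_H+\|p\|_H$. Hence

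$$\limsup\|z-s\|_H\le\tfrac2\gamma\limsup\|p\|_H. \tag{17}$$

### B. Proof of Theorem 2

Below, $C$ denotes constants independent of $\varepsilon$, $\nu$, and the delays.

**Step 1: boundedness.** Let $z(t)=z_0+\frac{\hat\varepsilon}{N(1+A)}\sum_j\int_0^tw_j$. Choose $R_0$ larger than $\frac2\gamma\sup\|\bar f(\cdot,0)\|_H$ and than every possible $\|z_0\|_H$. Let $\mathcal B$ be the ball about the origin of radius $(R_0+1)/\sqrt{\lambda_{\min}(H)}+C_0+2$. It contains the initial states.

As long as all $x_i$ lie in $\mathcal B$, the signal $w$ is bounded. Then (16) and Lemma 3 give

$$\|x_i-z\|\le C_0e^{-\mu t}+C\hat\varepsilon.$$

By Assumptions 1 and 3,

$$D^+\|z\|_H\le\frac{\hat\varepsilon}{1+A}\Big(-\frac\gamma2(\|z\|_H-R_0)+C(e^{-\mu t}+\hat\varepsilon)\Big),$$

so $\|z\|_H\le R_0+C\hat\varepsilon$. For small $\hat\varepsilon$, these two bounds keep every $x_i$ at distance at least one from the boundary of $\mathcal B$. The solution is therefore global, and the bounds hold for all time.

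Since $\dot z=O(\hat\varepsilon)$, it follows that $\|w(t)-w(t')\|\le C\hat\varepsilon(1+|t-t'|)$ for all sufficiently large $t,t'$.

**Step 2: cancellation of the first-order error.** Extend $w$ and the impulse response $G(t)$ by zero to negative times. Put

$$\tilde x_i(t)=x_i(t+\nu\theta_i),\qquad \tilde w_i(t)=w_i(t+\nu\theta_i),\qquad \tilde z(t)=z_0+\frac{\hat\varepsilon}{N(1+A)}\sum_j\int_{-\infty}^t\tilde w_j.$$

The kernel $\tilde R_{ij}(t)=G_{ij}(t+\nu\theta_i-\nu\theta_j)-\Pi_{ij}1_{\{t\ge0\}}$ is $O(e^{-\mu|t|})$. Its two-sided Laplace transform is $EGE^{-1}-\Pi/\lambda$. By Lemma 3(b), $\int\tilde R=0$ and $\int t\tilde R(t)\,dt=-G_1$. Thus (16) gives

$$\tilde x(t)=\mathbf 1\tilde z(t)+\hat\varepsilon\int_{\mathbb R}\tilde R(t')\big(\tilde w(t-t')-\tilde w(t)\big)\,dt'+O(e^{-\mu t}). \tag{18}$$

Values of $\tilde w$ before any fixed time contribute only a vanishing term. Step 1 therefore shows that $\limsup\|\tilde x_i-\tilde z\|\le C\hat\varepsilon^2$.

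**Step 3: comparison.** As a function of $\tau=\hat\varepsilon t$, the signal $\tilde z$ solves the differential equation in (4) with a perturbation that is ultimately $O(\hat\varepsilon^2)$. If the shifted average is contractive, (17) gives (11).

In general, the shifted average differs from $\bar f$ by $O(\varepsilon\|\theta\|_\infty)$ on bounded sets. Also $\tilde z(t-\nu\theta_i)-\tilde z(t)=O(\varepsilon\|\theta\|_\infty)$. Applying (17) to $\bar f$ gives (10). ∎

### C. Proof of Corollary 1

Solutions of (3) have an ultimate bound independent of $A$. By (17), changing $A$ by $O(\varepsilon)$ changes them ultimately by $O(\varepsilon)$. For $\nu=\sqrt\varepsilon$, the slowdown (6) is $O(\varepsilon)$, so (10) proves the first claim.

For the second, use two-agent loops and buffer the faster route of each so that $\theta=0$. Scale the gains so that $\sum_rb_r\ell_r=2N$, and take $\nu^2=\max\{A,\varepsilon\}$. If $A\ge\varepsilon$, the error is at most $\beta_0\varepsilon^2/A$. Otherwise it is $O(\varepsilon)$ as above. In all cases, $\varepsilon\le(\varepsilon^*)^2$ ensures $\varepsilon\le\varepsilon^*\nu$. ∎

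### D. Proof of Theorem 3

Theorem 1 gives the lower bound. For the upper bound, take the loops of Lemma 4, $\nu=1$, and $\iota=0$. If $Lv=q$, then independence of the $c_r$ gives $2b_rc_r^Tv/\ell_r=\omega_r$. Hence

$$q^TL^+q=\sum_r\frac{\omega_r^2\ell_r}{2b_r}. \tag{19}$$

Choose $b_r$ proportional to $\omega_r+h$, with $\sum_rb_r\ell_r=2NA$. Then

$$q^TL^+q\le\frac{\big(\sum_r(\omega_r+h)\ell_r\big)^2}{4NA}\le\frac{W(q)^2}{NA}+O(h). \tag{20}$$

For test agents, (11) gives $\eta=O(\varepsilon^2)$. Write $\tilde w=q\rho(\varepsilon t)+v-e$, where now

$$v_j(t)=q_j\big(\rho(\varepsilon t+\varepsilon\theta_j)-\rho(\varepsilon t)\big)+g_j(\varepsilon t+\varepsilon\theta_j)-s(\varepsilon t).$$

The forcing term in (4) has modulus at most $\kappa+\varepsilon\|\theta\|_\infty$, so $\limsup|s'|\le2\kappa+O(\varepsilon)$. Thus $|\dot v_j|\le4\kappa\varepsilon$ for small $\varepsilon$ and large $t$.

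Multiply (18) by $q^T$ and expand $\rho$ to first order. This gives, ultimately,

$$q^Te(t)=\varepsilon^2\rho'(\varepsilon t)\,q^TL^+q+O(\kappa\varepsilon^2)+O(\varepsilon^3/\kappa),$$

with constants depending on the design but not on $\kappa$ or the test agents. Let $\varepsilon\to0$, then $\kappa\to0$, and finally $h\to0$ using (20). ∎

## VII. Conclusion

Among passive couplings with known nonzero constant delays, the best worst-case error at slowdown $A\in[0,1]$ has order $\varepsilon^2/(A+\varepsilon)$. The slowdown found in [4] is thus avoidable at first-order accuracy and unavoidable at second-order accuracy. Along a given direction of heterogeneity, and with offsets allowed, the trade-off depends on the network only through its size and a round-trip transport cost. The best constant for one coupling that serves all directions at once remains open.

## Appendix

### A. Proof of Lemma 3

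We drop the loop index where possible.

**The filter.** The rational function $\chi(\lambda)=\lambda(1+\lambda)/B(\lambda)$ is analytic for $\operatorname{Re}\lambda>-1$ and satisfies

$$\chi(\lambda)=\lambda+O(\lambda^3),\qquad\chi(\infty)=2,\qquad\operatorname{Re}\chi(\mathrm i\omega)=\frac{\omega^4/2}{1+\omega^4/4}.$$

By the minimum principle, $\operatorname{Re}\chi>0$ on $\Omega=\{\operatorname{Re}\lambda\ge0\}\setminus\{0\}$. Integrating the logarithmic derivative of $B$ gives

$$k_p=e^{-\nu(\delta_p\lambda+\zeta)},\qquad\zeta(\lambda)=h\int_0^1\frac{\chi((1+\nu hv)\lambda)}{1+\nu hv}\,dv.$$

The function $\zeta$ is analytic for $\operatorname{Re}\lambda>-\frac12$ and continuous in $\nu\in[0,1]$. It satisfies $\zeta=h\lambda+O(\lambda^3)$, $\operatorname{Re}\zeta>0$ on $\Omega$, and $\operatorname{Re}\zeta\ge h/2$ for large $|\lambda|$, uniformly in $\nu$.

**Well-posedness and passivity.** For fixed $\nu,\sigma>0$, we have $\sup_{\operatorname{Re}\lambda\ge\sigma}\|K\|<1$. The equation for $y$ is therefore solved by a causal Neumann series in exponentially weighted $L^2$. Picard iteration then gives a unique solution of (1), (5), which continues as long as $x$ is bounded. Each term of the series respects the route delays, so (P1) holds.

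For the difference of two trajectories, $\iota$ cancels. With $o=2Sx-y$, we have $y=Ko$ and

$$4(Sx)^T(y-Sx)=\|y\|^2-\|o\|^2.$$

Since $K$ is causal with $L^2$ gain at most one, (P2) follows.

**Extension to $\nu=0$.** Let $Z=\bar\delta\lambda+2m\zeta=\ell\lambda+O(\lambda^3)$. Since $K^{2m}=e^{-\nu Z}I$,

$$U=\frac{\nu}{1-e^{-\nu Z}}\sum_{j=0}^{2m-1}(-K)^j.$$

We read the prefactor as $1/Z$ at $\nu=0$. The parameters then range over a compact set. If $\nu=0$ or $\lambda=0$, the sum equals $\varsigma\varsigma^T$, where $\varsigma_p=(-1)^p$ and $S^T\varsigma=c_r$. Uniformly near $\lambda=0$,

$$U=\frac{\varsigma\varsigma^T}{\ell\lambda}+O(1),\qquad Y=\frac L\lambda+O(1). \tag{21}$$

**Proof of (b).** Conjugation by $E$ replaces $\delta_p$ with $\tilde\delta_p=\delta_p-\theta_{i_p}+\theta_{i_{p-1}}$. It leaves $Z$ and (21) unchanged. By (6), $\sum_p(-1)^p\tilde\delta_p=0$. In this part, $K,U,Y$ denote the conjugated matrices.

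We have $(1-k_p)/\nu=(\tilde\delta_p+h)\lambda+O(\lambda^2)$, so the alternating sum of these numbers is $O(\lambda^2)$. Together with (21), this gives

$$J:=(I+K)^{-1}(I-K)\mathbf 1=O(\lambda),\qquad\mathbf 1^T(I-K)(I+K)^{-1}=O(\lambda).$$

Hence $Y\mathbf 1=\nu\sum_rb_rS_r^TJ_r$ and $\mathbf 1^TY$ are both $O(\lambda)$.

The equation for $J$ is $k_p(1+J_{p-1})=1-J_p$. Taking logarithms and summing around the loop yields

$$\nu Z=\sum_p\log\frac{1+J_p}{1-J_p}=2\sum_pJ_p+O(\lambda^3).$$

Thus $\mathbf 1^TY\mathbf 1=NA\lambda+O(\lambda^3)$. In an orthonormal basis beginning with $\mathbf 1/\sqrt N$,

$$\lambda I+Y=\begin{bmatrix}(1+A)\lambda+O(\lambda^3)&O(\lambda)\\O(\lambda)&L_\perp/\lambda+O(1)\end{bmatrix}.$$

Here $L_\perp$, the restriction of $L$ to $\mathbf 1^\perp$, is uniformly positive definite. The lower right block has inverse $\lambda L_\perp^{-1}+O(\lambda^2)$, and its Schur complement is $(1+A)\lambda+O(\lambda^3)$. The full inverse is therefore

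$$\begin{bmatrix}\frac1{(1+A)\lambda}+O(\lambda)&O(\lambda)\\O(\lambda)&\lambda L_\perp^{-1}+O(\lambda^2)\end{bmatrix},$$

which proves (b).

**Proof of (a).** We return to the unconjugated matrices and first show that $\lambda I+Y$ is invertible on $\Omega$.

If $\nu>0$, then $\|K\|<1$, so $(I+K)^{-1}(I-K)$ has positive definite Hermitian part. Every agent is a stop of some loop, so the same is true of $Y$.

If $\nu=0$, then $Y=\sum_r2b_rc_rc_r^T/Z_r$ with $\operatorname{Re}Z_r>0$. The equation $(\lambda I+Y)\xi=0$ forces $c_r^T\xi=0$ for all $r$. Then $\lambda\xi=0$, so $\xi=0$.

Next let $\mu\le\min\{\frac14,\frac h{4d}\}$. For large $|\lambda|$ with $\operatorname{Re}\lambda\ge-\mu$, we have $|k_p|\le e^{-\nu h/4}$. Hence $\|U\|\le\nu/(1-e^{-\nu h/4})\le C$, and $G=I/\lambda+O(|\lambda|^{-2})$ there.

Combine this estimate, part (b) near zero, and compactness on the remaining region. After decreasing $\mu$, the function

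$$G-\frac\Pi\lambda-\frac{I-\Pi}{\lambda+1}$$

is analytic and uniformly $O((1+|\lambda|)^{-2})$ on $\operatorname{Re}\lambda\ge-\mu$. Likewise, $U$ has no pole there other than zero. Laplace inversion along $\operatorname{Re}\lambda=-\mu$ proves (a).

**Proof of (c).** Part (a) handles $x(0)$. For $\iota$, use $G=E^{-1}\Pi E/\lambda+O(\lambda)$. Since $\Pi c_r=0$, (21) shows that $\Pi ES^TU$ is analytic at zero. Its value $\Pi_r$ there has columns proportional to $\mathbf 1$.

Consequently, $GS^TU-\Pi_r/\lambda$ is analytic and $O((1+|\lambda|)^{-1})$ on $\operatorname{Re}\lambda\ge-\mu$. By the Paley–Wiener theorem, it is the transform of a function $R_r$ with $e^{\mu t}R_r$ uniformly bounded in $L^2$. In the present time scale, $\|\iota_p(t)\|\le Me^{-t/2}$. The Cauchy–Schwarz inequality gives

$$(\Pi_r+R_r)*\iota=\Pi_r\int_0^\infty\iota+O(e^{-\mu t}),$$

which proves (c). ∎

### B. Proof of Lemma 4

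By linear programming duality, $\max_{\mathcal P}q^T\varphi$ is the least cost of a flow with net inflow $q_i$ at agent $i$, when a unit of flow from $j$ to $i$ costs $D_{ij}$. By path decomposition and the triangle inequality, some optimal flow goes directly from agents with $q_j<0$ to agents with $q_i>0$.

Add to it the corresponding optimal flow for $-q$. The sum is a circulation of cost $2W(q)$ with throughput $|q_i|$ at agent $i$. Decompose it into simple cycles with weights $\omega_r\ge0$. Each cycle alternates between the two signs of $q$. Equipped with shortest routes, it is a loop whose sign vector can be chosen to agree in sign with $q$. Thus $q=\sum_r\omega_rc_r$ and $\sum_r\omega_r\bar\delta_r=2W(q)$.

Now minimize $\sum_r\omega_r\bar\delta_r$ over all nonnegative representations of $q$ by these loops. A basic optimal solution uses linearly independent sign vectors. Complete them to a basis of $\mathbf 1^\perp$ with two-agent loops of weight zero. ∎

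### C. Proof of Proposition 1

Fix $\sigma>0$. For $\operatorname{Re}\lambda=\sigma$ and $\xi\in\mathbb C^N$, let

$$v_i(\lambda,\xi)=\operatorname{Re}\big[\bar\xi_i\,((\lambda I+Y(\lambda))\xi)_i\big].$$

Finite sums of the vectors $v(\lambda,\xi)$ form a convex cone in $\mathbb R^N$.

Suppose first that some sum $\sum_kv(\lambda_k,\xi^k)$ has all entries negative. Set $x_i(t)=(\xi_i^ke^{\lambda_kt})_k$, viewed as a real vector, and $w_i=\dot x_i-u_i$. Then $x_i(0)^Tw_i(0)<0$. Hence $w_i(0)=(-\gamma_iI+Q_i)x_i(0)$ for some $\gamma_i>0$ and some skew-symmetric $Q_i$. Let $V(t)$ be the rotation that multiplies component $k$ by $e^{\mathrm it\operatorname{Im}\lambda_k}$. The matrices

$$M_i(t)=V(t)(-\gamma_iI+Q_i)V(t)^T$$

satisfy $w_i=M_ix_i$ for all $t$, and $x$ grows like $e^{\sigma t}$. This is the required solution.

Suppose instead that no such sum exists for any $\sigma$. We show that (P2) holds. Separating the cone from the negative orthant gives a diagonal matrix $P_\sigma\succeq0$ of trace one with

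$$\operatorname{Re}\,\xi^*P_\sigma(\sigma I+Y(\lambda))\xi\ge0$$

for all $\xi$ and $\operatorname{Re}\lambda=\sigma$. The left side is bounded and harmonic on $\operatorname{Re}\lambda\ge\sigma$, so the inequality holds on that half-plane. Letting $\sigma\to0$ along a subsequence, we obtain a matrix $P$ for which $PY$ has nonnegative Hermitian part on $\operatorname{Re}\lambda>0$.

For real $w$ and $\lambda>0$, put $\xi=\lambda(\lambda I+Y)^{-1}w$. Then $\lambda\xi^TPw=\xi^TP(\lambda I+Y)\xi\ge0$. As $\lambda\downarrow0$, this yields $(\mathbf 1^Tw)(\mathbf 1^TPw)\ge0$ for every $w$, which forces $P=I/N$. Thus $Y$ itself has nonnegative Hermitian part. Parseval's identity, applied to truncated signals with a vanishing exponential weight, gives (P2). ∎
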